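# The price of missing entries in worst-case matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case matrix completion (maxMC) learns one rank-$k$ factor from several domains and uses it to complete rows in new domains. Fries et al. (2026) prove that it is $(1+\epsilon)$-optimal when the sources are complete and the target rows are nearly complete. They leave heavier missingness open. We give matching upper and lower bounds. Suppose that the factor is $\mu$-incoherent and that each of the $p$ entries of a row is observed independently with probability $q$. Put $\pi=(1-q)^{p/(\mu^2k)}$. Missing source entries increase the worst-case error by a factor of at most $4(1-\pi)^{-k}$, and two Gaussian domains attain this order. The optimal factor is $q^{-k}$ without incoherence and has an explicit limit in the critical window. On the target side, least squares loses every guarantee once $p/(\mu^2k)$ entries are missing, even at random. A different rule works at all sampling rates, at an unavoidable additive cost of order $\pi$ times the total variance.

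## 1 Introduction

Tables collected in different hospitals, regions or user groups usually have gaps, and their covariances differ. Fries, Reichstein, Blei and Peters (2026) propose maxMC for such data. It chooses a shared factor $R\in\mathbb R^{p\times k}$ that minimizes the largest domain-wise error on the observed entries. A new row is then completed by least squares on $R$.

Their guarantee (their Section 4.2) covers all targets whose covariance lies in the convex hull of the source covariances. A $\mu$-incoherent solution is within a factor $1+\epsilon$ of the best factor, provided that no source entry is missing and that a target row misses at most $p\epsilon/(\mu^2k(2\epsilon+1))$ entries. Their simulations hide 90% of both source and target entries, and they suggest that stronger guarantees may hold.

This paper determines how far the guarantee extends. An incoherent direction can be supported on as few as $p/(\mu^2k)$ coordinates, and the answer depends on the probability $\pi$ of missing all of them.

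For example, take $p=500$ and $q=0.1$, as in their simulations, with $k=10$ and complete target rows. If $\mu=1$, source missingness costs a factor of at most $4.3$. If $\mu^2=5$, it can cost a factor of $58$, even with infinitely many rows.

### 1.1 Related work

**Worst-case low-rank approximation.** Samadi et al. (2018), Tantipongpipat et al. (2019) and Wang et al. (2025) study worst-case PCA with complete data. The closest result with missing entries is the theorem of Fries et al. (2026) described above.

**Matrix completion.** Candès and Tao (2010) use block matrices and coupon collecting to show that exact recovery needs a logarithmic oversampling factor. Our examples use the same blocks. For recent work on exact and inductive completion, see Hariri (2026) and Yang and Ma (2026). Pimentel-Alarcón et al. (2016) treat generic subspaces. Our population results allow arbitrary covariances and also hold below the coupon-collector threshold.

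**Residuals of partially observed vectors.** Balzano et al. (2010) compare observed and full residuals when of order $\mu^2k\log k$ entries are seen and the residual is itself incoherent. Theorem 2 below, a bound in expectation, needs neither condition. Karger (1998) bounds the probability that a random subset spans a matroid, but spanning does not control the size of a residual.

**Tools.** We use the randomized Kaczmarz method (Strohmer and Vershynin, 2009; Needell, 2010) and the energy inequality for such recursions (Hassibi et al., 1996). That determinants are affine under rank-one updates is central to Marcus et al. (2015) and Dereziński and Warmuth (2018). Our main step combines these ideas into an exact formula for the expected determinant of the Kaczmarz loss.

### 1.2 Contributions and outline

We prove a guarantee for maxMC with partially observed sources and construct examples that match it. Section 2 gives the setting. Section 3 treats source missingness, first in the population and then in finite samples. Section 4 locates the breakdown point of least squares in the target domain and gives a rule that works beyond it. Appendix A contains the proofs.

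### 1.3 Notation

Vectors are columns, and $\mathcal O_{p\times k}$ denotes the $p\times k$ matrices with orthonormal columns, where $1\le k<p$. For $\mu\ge1$ and $q\in(0,1)$, put

$$\rho=\frac{\mu^2k}{p},\qquad \Lambda=\frac1\rho\ln\frac1{1-q},\qquad \pi=e^{-\Lambda},\qquad \kappa=(1-\pi)^k .$$

A matrix $R\in\mathcal O_{p\times k}$ is *$\mu$-incoherent* if every row has squared norm at most $\rho$.

For an integer $m$, the *blocks* $B_0,B_1,\dots$ are disjoint sets of $m$ coordinates, and $b_j$ is the indicator of $B_j$ divided by $\sqrt m$. Every subspace of the span of the $b_j$ is incoherent with $\rho=1/m$.

## 2 Setting and motivation

**Setting 1 (Partially observed sources).** There are $E$ centered source distributions on $\mathbb R^p$ with covariances $\Sigma_1,\dots,\Sigma_E$. Each row $x$ comes with an independent mask $\omega\in\{0,1\}^p$ with i.i.d. Bernoulli$(q)$ entries, and $x_i$ is observed if $\omega_i=1$. The class $\mathcal P$ of targets consists of the centered distributions with covariance in $\operatorname{conv}\{\Sigma_e\}$.

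Write
$$r_\omega(x,R)=\min_{\ell\in\mathbb R^k}\sum_i\omega_i\big(x_i-(R\ell)_i\big)^2 .$$
After the left factors are minimized out, the empirical maxMC objective is the maximum over domains of the sample mean of $r_\omega(x,R)$. For $x$ with covariance $\Sigma$, define
$$\mathcal L_{\rm obs}(R;\Sigma)=\mathbb E\,r_\omega(x,R),\qquad \mathcal L_{\rm RCS}(R;\Sigma)=\operatorname{Tr}\big((I-RR^\top)\Sigma\big).$$

**Definition 1 (Population maxMC).** A matrix $R^*$ solves *population maxMC* if it minimizes $\max_e\mathcal L_{\rm obs}(R;\Sigma_e)$ over $\mathcal O_{p\times k}$.

With complete sources, this is the population problem of Fries et al.

For a target mask law $Q$, let $\ell_{\rm OLS}$ be the minimum-norm least-squares coefficient fitted to the observed entries. The worst-case completion error and its optimum are
$$\mathcal W_Q(R)=\sup_{P\in\mathcal P}\mathbb E_{x\sim P,\,\omega\sim Q}\|x-R\ell_{\rm OLS}\|^2,\qquad \mathcal W_Q^*=\inf_R\mathcal W_Q(R).$$
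Since $R\ell_{\rm OLS}$ lies in the span of $R$,
$$\mathcal W_Q(R)\ge\max_e\mathcal L_{\rm RCS}(R;\Sigma_e)\ge\mathrm{OPT}:=\min_{R'}\max_e\mathcal L_{\rm RCS}(R';\Sigma_e).\tag{1}$$

The following example shows that a large residual can be nearly invisible.

**Example 1.** Let $\rho=1/m$ and $p\ge(k+1)m$. Put $U=\operatorname{span}(b_0,\dots,b_k)$ and $z=(b_0+\dots+b_k)/\sqrt{k+1}$, and let $R_0$ span $U\cap z^\perp$.

If a block $B_j$ is entirely missing, then $z-\sqrt{k+1}\,b_j$ lies in the span of $R_0$ and agrees with $z$ on all observed entries. Given that one coordinate is observed, the other $k$ blocks are all hit with probability $\kappa$. Hence
$$\mathbb E\,r_\omega(z,R_0)\le\sum_iz_i^2\Pr(\omega_i=1,\text{ all blocks are hit})=q\kappa .$$

## 3 Robustness guarantees and their limits

### 3.1 Population guarantees

Our main inequality says that Example 1 is the worst case up to a constant. Put
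$$\gamma=\max\{\kappa/4,\ \kappa-10/\Lambda,\ q^k\}.$$

**Theorem 2 (Observed residuals).** *Let $R$ be $\mu$-incoherent, let $x\in\mathbb R^p$, and put $z=x-RR^\top x$. Then*
$$q\gamma\|z\|^2\le\mathbb E\,r_\omega(x,R)\le q\|z\|^2 .$$
*The second inequality holds for every $R\in\mathcal O_{p\times k}$.*

**Theorem 3 (Robustness of maxMC).** *Consider Setting 1. Let $R^*$ be a $\mu$-incoherent solution of population maxMC. If $Q$ hides at most $s<1/\rho$ entries, then*
$$\mathcal W_Q(R^*)\le\frac{\mathrm{OPT}}{\gamma(1-s\rho)}\le\frac{\mathcal W_Q^*}{\gamma(1-s\rho)} .$$

**Theorem 4 (Matching example).** *Let $\rho=1/m$ for an integer $m$, and let $p\ge(k+1)m$ and $qp>k$. There are two Gaussian sources for which population maxMC has a unique solution $R^*$ up to rotation. This solution is $\mu$-incoherent. For every $Q$ that hides at most $s<m$ entries,*
$$\mathcal W_Q(R^*)\ge(1-s\rho)\Big(1-\frac k{qp}\Big)\frac{\mathcal W_Q^*}{\kappa}>0 .$$

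To isolate the effect of the sources, take complete target rows. Let $\Gamma$ be the smallest constant such that $\mathcal W_Q(R^*)\le\Gamma\,\mathcal W_Q^*$ for all sources and all $\mu$-incoherent solutions $R^*$.

**Corollary 5 (Price of source missingness).** *Let $\rho=1/m$ and $p\ge(k+1)m$.*

*i) If $qp\ge2k$, then $\tfrac12(1-\pi)^{-k}\le\Gamma\le4(1-\pi)^{-k}$.*

*ii) If $m=1$, so that incoherence is no restriction, then $\Gamma\le q^{-k}$, and $\Gamma\to q^{-k}$ as $p\to\infty$.*

*iii) If $k\to\infty$, $qm\to\infty$ and $\Lambda-\ln k\to c$, then $\Gamma\to\exp(e^{-c})$.*

For small $q$ we have $\Lambda\approx qp/(\mu^2k)$. The guarantee therefore survives down to about $\mu^2k\ln k$ observed entries per source row. Below this level it deteriorates quickly: if $\Lambda=\alpha\ln k$ with $0<\alpha<1$, then $1/\kappa=\exp\big((1+o(1))k^{1-\alpha}\big)$.

The proof of Theorem 3 also allows domain-dependent rates $q_e$. One divides the loss of domain $e$ by $q_e$ and uses the smallest of the corresponding values of $\gamma$.

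### 3.2 Finite-sample guarantees and consistency

The population results describe the limit of the empirical method.

**Proposition 6 (Large-sample limit).** *Let all source sample sizes tend to infinity, and let $\hat R$ minimize the empirical maxMC objective up to $o(1)$. The following statements hold almost surely.*

*i) If the $\hat R$ are $\mu$-incoherent, then $\limsup\mathcal W_Q(\hat R)$ obeys the bound of Theorem 3.*

*ii) For the sources of Theorem 4, $\hat R\hat R^\top\to R^*R^{*\top}$, and $\liminf\mathcal W_Q(\hat R)$ obeys the bound of that theorem.*

The quantity $1/\kappa$ also limits every other method, through the sample size. Consider one noiseless source $N(0,RR^\top)$ with $R$ $\mu$-incoherent. For the targets of Theorem 3 we have $\mathcal W_Q^*=0$. An estimator thus has a finite approximation factor only if it recovers the span of $R$ exactly.

**Theorem 7 (Number of rows).** *Suppose that $n$ masked rows are drawn from such a source.*

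*i) Let $\rho=1/m$ and $p\ge(k+1)m$. For every estimator, the infimum over $R$ of the probability of exact recovery is at most $n\kappa$.*

*ii) There is a universal constant $C_0$ such that, if $\eta\in(0,1)$ and*
$$n\ge\frac{C_0}{q\kappa}\Big(p^2k^3\ln\frac8{q\kappa}+\ln\frac2\eta\Big),$$
*then with probability at least $1-\eta$ every $\mu$-incoherent solution of empirical maxMC has the same span as $R$.*

## 4 Extension: missing entries in the target domain

With complete sources, the proof of Theorem 3 gives the factor $1/(1-s\rho)$. This equals $1+\epsilon$ at $s=p\epsilon/(\mu^2k(1+\epsilon))$, only slightly beyond the range of Fries et al. The next result shows that no further improvement holds in general.

**Theorem 8 (Breakdown of least squares).** *Let the sources be complete, and let $\rho=1/m$. In both statements below, the solution $R^*$ is $\mu$-incoherent and unique up to rotation.*

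*i) Let $p\ge km$ and $1\le s<m$. There are two sources and a mask hiding $s$ entries such that*
$$\frac{\mathcal W_Q(R^*)}{\mathcal W_Q^*}\ge\frac1{1-s\rho}\cdot\frac{p-k}{p-k+m/s}.$$
*The last factor tends to one as $m\to\infty$ with $s/m$ fixed.*

*ii) Let $p>km$. Let $Q$ hide a uniformly random set of $s$ entries, where $m\le s\le p-k$, or let it be a Bernoulli mask with any rate in $(0,1)$. Then $\mathcal W_Q(R^*)/\mathcal W_Q^*$ can be arbitrarily large, even for one source with condition number $2$.*

The failure in ii) comes from rare, nearly singular designs. A different completion rule avoids it.

**Theorem 9 (Completion at every rate).** *Let target entries be observed independently with probability $q'\in(0,1)$, and define $\Lambda'$ and $\pi'$ from $q'$.*

*i) For every $\mu$-incoherent $R$ there is a rule $\bar\ell$, linear in the observed entries, such that for every target covariance $\Sigma$,*
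$$\mathbb E\|x-R\bar\ell\|^2\le\min\Big\{2\mathcal L+\pi'\operatorname{Tr}\Sigma,\ \Big(1+\frac{16}{\Lambda'}\Big)\mathcal L+2\pi'\operatorname{Tr}\Sigma\Big\},$$
*where $\mathcal L=\mathcal L_{\rm RCS}(R;\Sigma)$. For the solution $R^*$ of Theorem 3, $\mathcal L\le\mathrm{OPT}/\gamma$ throughout $\mathcal P$.*

*ii) Let $\rho=1/m$ and $p\ge km$. There are a $\mu$-incoherent $R$ and a Gaussian target with $\mathcal L=0$ for which every completion rule has error at least $\pi'\operatorname{Tr}\Sigma$.*

## 5 Discussion

Source and target missingness act differently. Learning the factor by maxMC costs the multiplicative factor $(1-\pi)^{-k}$, because missing any one of $k+1$ blocks can conceal a whole residual. Completing a row from a known factor need only cost the fraction $\pi$ of its variance.

Theorem 4 concerns the maxMC criterion. The covariances remain identifiable and can be estimated by reweighting (Lounici, 2014), so other methods can avoid this bias in the limit. By Theorem 7, they still need of order $1/\kappa$ rows for a multiplicative guarantee that holds for all sources.

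Three questions remain open. Outside cases ii) and iii) of Corollary 5, we determine $\Gamma$ only up to a constant. The example in Theorem 4 uses two domains, and we do not know whether one domain can attain the same factor. Our sharp bounds for the sources also assume independently missing entries.

## Appendix A. Proofs

### A.1 Additional results

The first lemma is the classical deletion formula for least squares, with the orthogonality of the residual used in full.

**Lemma 10.** *Let $\Delta$ be the projection onto the hidden coordinates, and put $A=R^\top\Delta R$ and $z=x-RR^\top x$. If $I-A$ is invertible, then*
$$\|x-R\ell_{\rm OLS}\|^2=\|z\|^2+\|Bx\|^2,$$
*for a matrix $B$ with $Bx=Bz$ and $BB^\top=A(I-A)^{-1}$. If $R$ is $\mu$-incoherent and at most $s<1/\rho$ entries are hidden, the error is at most $\|z\|^2/(1-s\rho)$.*

*Proof.* The normal equations give $\ell_{\rm OLS}-R^\top x=-Bx$, where $B=(I-A)^{-1}R^\top\Delta(I-RR^\top)$. Then $BB^\top=(I-A)^{-1}(A-A^2)(I-A)^{-1}$. Under incoherence, $\|A\|\le\operatorname{Tr}A\le s\rho$. ∎

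**A Poisson representation of the mask.** Fix a $\mu$-incoherent $R$ with rows $a_i^\top$, and a vector $z$ with $R^\top z=0$. For each $i$ with $a_i\ne0$, put
$$\nu_i=\|a_i\|^2,\qquad u_i=a_i/\|a_i\|,\qquad \zeta_i=z_i/\|a_i\| .$$
Summing over these $i$,
$$\sum_i\nu_iu_iu_i^\top=I,\qquad\sum_i\nu_i\zeta_iu_i=0,\qquad\sigma^2:=\sum_i\nu_i\zeta_i^2\le\|z\|^2.\tag{2}$$

Give each coordinate an independent Poisson process of rate $\rho$ on $[0,\Lambda]$, and set $\omega_i=1$ if the process is nonempty. This has probability $1-e^{-\rho\Lambda}=q$. Retain each point of coordinate $i$ with probability $\nu_i/\rho$, and call the retained points *arrivals*. Arrivals of $i$ form a Poisson process of rate $\nu_i$. Their number $N_i$ satisfies
$$\mathbb E[N_i\mid\omega]=\omega_i\Lambda\nu_i/q.\tag{3}$$
Below, $(t_j,u_j,\zeta_j)$ denotes the time and the data of the $j$-th arrival. The index $i$ always refers to coordinates.

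Given $(y_0,\beta)\in\mathbb R^k\times\mathbb R$, the Kaczmarz recursion is
$$d_j=u_j^\top y_{j-1}+\beta\zeta_j,\qquad y_j=y_{j-1}-d_ju_j .$$
It satisfies
$$\|y_j\|^2=\|y_{j-1}\|^2-(u_j^\top y_{j-1})^2+\beta^2\zeta_j^2.\tag{4}$$
Its state at time $t$ is $y(t)=K(t)y_0+\beta h(t)$, where $K(t)$ is the ordered product of the projections $I-u_ju_j^\top$ with $t_j\le t$. Put $K=K(\Lambda)$ and $D=\det(I-K^\top K)$.

**Lemma 11.** *Let $F_t$ be an adapted matrix process with deterministic $F_0$. Suppose that an arrival of $i$ at time $t$ adds a predictable matrix $J_t(i)$ of rank at most one. Suppose also that $\dot F_t=-\sum_i\nu_iJ_t(i)$ between arrivals, and that all entries are bounded by a polynomial in the number of arrivals. Then $\mathbb E\det F_t=\det F_0$.*

*Proof.* For $J$ of rank at most one, $\det(F+J)-\det F=\operatorname{Tr}(\operatorname{adj}(F)J)$. Between arrivals, the derivative of $\det F_t$ is $-\sum_i\nu_i\operatorname{Tr}(\operatorname{adj}(F_t)J_t(i))$. Thus $\det F_t-\det F_0$ is an integrable compensated Poisson integral and has mean zero. ∎

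In our applications, the polynomial bound follows from (4).

**Lemma 12.** *The following identities hold.*

*i) $\mathbb Ey(t)=e^{-t}y_0$ and $\mathbb E\|y(t)\|^2=e^{-t}\|y_0\|^2+(1-e^{-t})\beta^2\sigma^2$.*

*ii) For every scalar $c$ and every matrix $W$ with $k$ rows,*
$$\mathbb E\det\big(I-cW^\top K(t)^\top K(t)W\big)=\det(I-ce^{-t}W^\top W).$$

*iii) For every continuous $f$,*
$$\mathbb E\Big[D\sum_jf(t_j)\zeta_j^2\Big]=\sigma^2(1-\pi)^{k-1}\int_0^\Lambda f(t)\,dt .$$

*Proof.* i) By (2) and (4), $\frac d{dt}\mathbb Ey=-\mathbb Ey$ and $\frac d{dt}\mathbb E\|y\|^2=-\mathbb E\|y\|^2+\beta^2\sigma^2$.

ii) For $r\le t$, put $F_r=I-ce^{r-t}W^\top K(r)^\top K(r)W$. An arrival of $i$ adds $ce^{r-t}W^\top K(r-)^\top u_iu_i^\top K(r-)W$. By (2), Lemma 11 applies.

iii) By the Mecke formula for Poisson processes, the left side equals
$$\sum_i\nu_i\zeta_i^2\int_0^\Lambda f(t)\,\mathbb ED^{t,i}\,dt,$$
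where $D^{t,i}$ is the value of $D$ after inserting an arrival of $i$ at time $t$.

Write $I-u_iu_i^\top=VV^\top$ with $V\in\mathcal O_{k\times(k-1)}$. After the insertion, the product is $K_2VV^\top K_1$. Here $K_1$ and $K_2$ are independent and have the laws of $K(t)$ and $K(\Lambda-t)$. By ii),
$$\mathbb E[D^{t,i}\mid K_1]=\det(I_k-e^{t-\Lambda}K_1^\top VV^\top K_1)=\det(I_{k-1}-e^{t-\Lambda}V^\top K_1K_1^\top V).$$
Reversing time shows that $K_1^\top$ has the law of $K(t)$. A second application of ii) gives $\mathbb ED^{t,i}=(1-e^{-\Lambda})^{k-1}$. ∎

### A.2 Proof of Theorem 2

We have $r_\omega(x,R)=r_\omega(z,R)$, and the choice $\ell=0$ in the latter gives the upper bound. For the lower bound, assume $\|z\|=1$.

**Step 1: the bound $q^k$.** Let $\Omega=\operatorname{diag}(\omega)$ and $M=[R,z]$. The Gram determinant formula gives
$$\det(M^\top\Omega M)=\det(R^\top\Omega R)\,r_\omega(z,R)\le r_\omega(z,R).$$
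By the Cauchy–Binet formula, the left side has mean $q^{k+1}\det(M^\top M)=q^{k+1}$.

**Step 2: reduction to the Poisson process.** Put $C=\min_y\sum_j(u_j^\top y+\zeta_j)^2$. The mean of a minimum is at most the minimum of the means. Hence (3) gives
$$\mathbb E[C\mid\omega]\le\frac\Lambda q\Big(r_\omega(z,R)-\sum_{i:\,a_i=0}\omega_iz_i^2\Big).$$
Taking expectations,
$$\mathbb E\,r_\omega(z,R)/q\ge1-\sigma^2+\mathbb EC/\Lambda .$$
It therefore suffices to prove
$$\mathbb EC\ge\sigma^2\Lambda\kappa/4\qquad\text{and}\qquad\mathbb EC\ge\sigma^2(\Lambda\kappa-10).\tag{5}$$

**Step 3: comparison with the Kaczmarz loss.** Let $S(y_0,\beta)=\sum_jd_j^2$. This is a positive semidefinite quadratic form on $\mathbb R^{k+1}$, and we identify forms with their matrices. Put $c_j=u_j^\top y_0+\beta\zeta_j$. Then
$$\|y_j-y_0\|^2=\|y_{j-1}-y_0\|^2-(d_j-c_j)^2+c_j^2 .$$
Summing gives $\sum_j(d_j-c_j)^2\le\sum_jc_j^2$. By the triangle inequality,
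$$S(y_0,\beta)\le4\sum_j(u_j^\top y_0+\beta\zeta_j)^2.\tag{6}$$
By (4), the form $S(\cdot,0)$ has matrix $I-K^\top K$, whose eigenvalues lie in $[0,1]$. The Schur complement formula and (6) give
$$\det S=D\min_yS(y,1)\le4C.\tag{7}$$

**Step 4: the expected determinant.** Put $w(t)=e^{t-\Lambda}$ and $f=(1-w)^2/w$. Define a quadratic form in $(y_0,\beta)$ by
$$F_t=\sum_{t_j\le t}\big(d_j^2+f(t_j)\beta^2\zeta_j^2\big)+(1-w(t))\|y(t)\|^2+\beta^2\sigma^2\int_t^\Lambda\frac{dr}{w(r)} .$$
Write $b=u_i^\top y(t-)$. By (4), an arrival of $i$ at time $t$ adds
$$(b+\beta\zeta_i)^2+f\beta^2\zeta_i^2+(1-w)(\beta^2\zeta_i^2-b^2)=w\Big(b+\frac{\beta\zeta_i}w\Big)^2 ,$$
which has rank at most one.

By (2), the $\nu$-weighted sum of these forms is $w\|y\|^2+\beta^2\sigma^2/w$. This equals $-\dot F_t$ between arrivals. Lemma 11 therefore gives
$$\mathbb E\det F_\Lambda=\det F_0=(1-\pi)^k\sigma^2\,\frac{1-\pi}\pi .$$

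The forms $F_\Lambda$ and $S$ differ only in the coefficient of $\beta^2$, so
$$\det F_\Lambda=\det S+D\sum_jf(t_j)\zeta_j^2 .$$
Moreover, $\int_0^\Lambda f=(1-\pi)/\pi-2\Lambda+1-\pi$. Lemma 12 iii) now yields the exact formula
$$\mathbb E\det S=2\sigma^2(1-\pi)^{k-1}(\Lambda-1+\pi).\tag{8}$$

By concavity of $1-e^{-t}$,
$$\Lambda-1+\pi=\int_0^\Lambda(1-e^{-t})\,dt\ge\Lambda(1-\pi)/2 .$$
Together with (7) and (8), this proves the first inequality in (5).

**Step 5: the additive bound.** The second inequality in (5) is trivial for $\Lambda<3$, so let $\Lambda\ge3$. Put
$$G=\sum_ju_ju_j^\top,\qquad v=\sum_j\zeta_ju_j,\qquad Z=\sum_j\zeta_j^2 .$$
By (6), $I-K^\top K\preceq4G$. Hence $D\le\min\{1,4\lambda_{\min}(G)\}$.

If $D>0$, then $G$ is invertible and $C=Z-v^\top G^{-1}v$. With $g(\lambda)=\min\{4,1/\lambda\}$, we obtain
$$C\ge DC\ge DZ-v^\top g(G)v .$$
This also holds if $D=0$. By Lemma 12 iii), $\mathbb E[DZ]\ge\sigma^2\Lambda\kappa$.

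To bound the last term, we use that for all $\lambda\ge0$,
$$g(\lambda)\le\frac1\Lambda-\frac{\lambda-\Lambda}{\Lambda^2}+\frac{4(\lambda-\Lambda)^2}{\Lambda^2}.\tag{9}$$
Indeed, the right side minus $1/\lambda$ equals $(4-1/\lambda)(\lambda-\Lambda)^2/\Lambda^2$, which is nonnegative for $\lambda\ge1/4$. The right side minus $4$ equals $(1-4\lambda)(2\Lambda-\lambda)/\Lambda^2$, which is nonnegative for $\lambda\le1/4$.

By (2), $v$ and $\bar G=G-\Lambda I$ are centered Poisson sums. The moment–cumulant formula gives $\mathbb E\|v\|^2=\mathbb E\,v^\top\bar Gv=\Lambda\sigma^2$, and
$$\mathbb E\,v^\top\bar G^2v=\Lambda\sigma^2+\Lambda^2\sum_{i,i'}\nu_i\nu_{i'}\Big[\zeta_i^2(u_i^\top u_{i'})^2+\zeta_i\zeta_{i'}u_i^\top u_{i'}+\zeta_i\zeta_{i'}(u_i^\top u_{i'})^3\Big].$$
By (2), the first term in brackets sums to $\sigma^2$ and the second to zero. The third is at most $\frac12(\zeta_i^2+\zeta_{i'}^2)(u_i^\top u_{i'})^2$, which sums to $\sigma^2$. Hence (9) gives
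$$\mathbb E\,v^\top g(G)v\le(9+3/\Lambda)\sigma^2\le10\sigma^2 .$$
This proves the second inequality in (5). ∎

### A.3 Proof of Theorem 3

Let $R'$ attain $\mathrm{OPT}$. Theorem 2 and the optimality of $R^*$ give
$$q\gamma\max_e\mathcal L_{\rm RCS}(R^*;\Sigma_e)\le\max_e\mathcal L_{\rm obs}(R^*;\Sigma_e)\le\max_e\mathcal L_{\rm obs}(R';\Sigma_e)\le q\,\mathrm{OPT}.\tag{10}$$
Since $\mathcal L_{\rm RCS}$ is linear in $\Sigma$, we have $\mathcal L_{\rm RCS}(R^*;\Sigma)\le\mathrm{OPT}/\gamma$ on the convex hull. Lemma 10 and (1) complete the proof. ∎

### A.4 Proof of Theorem 4 and Corollary 5

Take $U$, $z$ and $R_0$ from Example 1, and fix a small $\eta>0$. The squared row norms of $R_0$ are at most $k/((k+1)m)<\rho$. The map $R\mapsto\mathbb E\,r_\omega(z,R)$ is upper semicontinuous, because each $r_\omega$ is an infimum of continuous functions.

We can therefore choose a $\mu$-incoherent $R^*$ near $R_0$ such that all its $k\times k$ minors are nonzero and
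$$\mathbb E\,r_\omega(z,R^*)\le(1+\eta)q\kappa,\qquad\|z-R^*R^{*\top}z\|^2\ge1-\eta .$$
Define the sources by
$$\Sigma_1=Lzz^\top,\qquad\Sigma_2=I+\eta R^*R^{*\top},\qquad L=\frac{qp-k}{(1+\eta)q\kappa}.$$

**The solution is $R^*$.** Let $|\omega|$ be the number of observed entries. For every $R$,
$$\mathcal L_{\rm obs}(R;I)=\mathbb E\big(|\omega|-\operatorname{rank}(\Omega R)\big)\ge\mathbb E(|\omega|-k)_+=:\tau .$$
Equality holds at $R^*$, because its minors are nonzero. Thus $\mathcal L_{\rm obs}(R^*;\Sigma_2)=\tau$, while $\mathcal L_{\rm obs}(R^*;\Sigma_1)\le qp-k\le\tau$.

The full mask has probability $q^p$, so every $R$ satisfies
$$\mathcal L_{\rm obs}(R;\Sigma_2)\ge\tau+\eta q^p\|(I-RR^\top)R^*\|_F^2.\tag{11}$$
Hence $R^*$ is the unique solution up to rotation.

**Its error is large.** By (1), $\mathcal W_Q(R^*)\ge(1-\eta)L$. Let $R^\circ$ span a $k$-dimensional subspace of $U$ that contains $z$. It is $\mu$-incoherent, so (1) and Lemma 10 give
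$$p-k\le\mathcal W_Q^*\le\mathcal W_Q(R^\circ)\le\frac{p-k+\eta k}{1-s\rho}.$$
As $\eta\to0$,
$$\frac{(1-\eta)L}{p-k+\eta k}\to\frac{qp-k}{q(p-k)\kappa}>\Big(1-\frac k{qp}\Big)\frac1\kappa .$$
A sufficiently small $\eta$ proves Theorem 4.

For $qp>k$, Theorems 3 and 4 with $s=0$ give
$$\Big(1-\frac k{qp}\Big)\frac1\kappa\le\Gamma\le\frac1\gamma .$$
This proves i) of the corollary. In ii), $\kappa=q^k$. In iii), $k/(qp)\le1/(qm)\to0$, $\Lambda\to\infty$ and $\kappa\to\exp(-e^{-c})$. ∎

### A.5 Proof of Proposition 6

We can write $r_\omega(x,R)=x^\top M_\omega(R)x$, where $M_\omega(R)$ is an orthogonal projection. There are finitely many domains and masks. For each domain and each mask $\omega_0$, the sample mean of $\mathbf 1\{\omega=\omega_0\}xx^\top$ converges almost surely. The empirical objective therefore converges to the population objective uniformly in $R$.

It follows that $\hat R$ minimizes the population objective up to $o(1)$. Then (10) holds for $\hat R$ up to $o(1)$, which gives i).

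In ii), inequality (11) forces $\hat R\hat R^\top\to R^*R^{*\top}$. By (1), $\liminf\mathcal W_Q(\hat R)\ge\mathcal L_{\rm RCS}(R^*;\Sigma_1)\ge(1-\eta)L$, and we conclude as in Section A.4. ∎

### A.6 Proof of Theorem 7

**Proof of i).** Use Example 1. For a unit vector $z'\in U$ near $z$, let $R$ span $U\cap z'^\perp$. In the basis $b_0,\dots,b_k$, a row has law $N(0,I-z'z'^\top)$. No coordinate of $z'$ in this basis vanishes. Any $k$ of the row's coordinates therefore have a nonsingular covariance, which is continuous in $z'$.

Let $\mathcal A$ be the event that every row misses an entire block. Then $\Pr(\mathcal A^c)\le n(1-\pi)^{k+1}\le n\kappa$. The law of the data restricted to $\mathcal A$ converges in total variation as $z'\to z$.

Fix $N$, and choose $N$ vectors $z'$ that define distinct subspaces. The corresponding events of exact recovery are disjoint. If all these vectors are close enough to $z$, the $N$ probabilities of recovery on $\mathcal A$ sum to at most $2$. For one of them, recovery thus has probability at most $2/N+n\kappa$. Let $N\to\infty$.

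**Proof of ii).** We use two published results.

- A class of sets with $d_0$ real parameters, whose membership test uses at most $t_0$ arithmetic operations and comparisons, has VC dimension $O(d_0t_0)$ (Goldberg and Jerrum, 1995).
- For a suitably measurable class of VC dimension $d$, a sample of $O\big(a^{-1}(d\ln(2/a)+\ln(2/\eta))\big)$ i.i.d. points meets every set of probability at least $a$, with probability at least $1-\eta$ (Blumer et al., 1989).

Consider the semialgebraic sets $A_{R'}=\{(x,\omega):r_\omega(x,R')>0\}$. Gaussian elimination decides membership in $O(pk^2)$ operations, so their VC dimension is $O(p^2k^3)$.

Let $R'$ be $\mu$-incoherent, with a span different from that of $R$. Then $z=x-R'R'^\top x$ is nonzero almost surely. Since $r_\omega(x,R')\le\|z\|^2$, Theorem 2 gives $\Pr(A_{R'})\ge q\kappa/4$.

With probability at least $1-\eta$, every such $R'$ therefore has positive empirical loss. The matrix $R$ has loss zero, so no such $R'$ is a solution. ∎

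### A.7 Proof of Theorem 8

**Proof of i).** Let $R^*=[b_1,\dots,b_k]$ and $\delta=s/m$. Hide a fixed set $H\subset B_1$ of size $s$, and let $z$ be the unit vector proportional to $\mathbf 1_H-\delta\mathbf 1_{B_1}$. Take
$$\Sigma_1=(p-k)zz^\top,\qquad\Sigma_2=I+\eta R^*R^{*\top}.$$
Both source losses equal $p-k$ at $R^*$, and every other subspace has a larger second loss. Thus $R^*$ is the unique solution up to rotation.

The vector $\mathbf 1_H-\delta\mathbf 1_{B_1}$ has squared norm $s(1-\delta)$. Its completion error under $R^*$ is $\mathbf 1_H$, of squared norm $s$. Hence $\mathcal W_Q(R^*)\ge(p-k)/(1-\delta)$.

Now take $R^\circ=[z,b_2,\dots,b_k]$. In Lemma 10, $A=\operatorname{diag}(1-\delta,0,\dots,0)$. The completion error is zero in domain 1 and $p-k+(1-\delta)/\delta+O(\eta)$ in domain 2. Since the error is linear in the covariance, $\mathcal W_Q^*\le p-k+m/s$ for small $\eta$.

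**Proof of ii).** Let coordinate $p$ lie outside $B_1,\dots,B_k$, and let $0<\varepsilon\le1$. Let $R^*$ have columns
$$\frac{\mathbf 1_{B_1}+\varepsilon\mathbf 1_{\{p\}}}{\sqrt{m+\varepsilon^2}},\ b_2,\ \dots,\ b_k .$$
It is $\mu$-incoherent, and up to rotation it is the unique solution for $\Sigma=I+R^*R^{*\top}$.

With a positive probability that does not depend on $\varepsilon$, the mask hides $B_1$, shows coordinate $p$, and hits every other block. On this event, Lemma 10 gives an expected error of at least $\operatorname{Tr}(BB^\top)\ge m/\varepsilon^2$. Thus $\mathcal W_Q(R^*)\to\infty$ as $\varepsilon\to0$.

The error of any fixed factor stays bounded, because there are finitely many masks and $\Sigma\preceq2I$. Hence $\mathcal W_Q^*$ stays bounded. ∎

### A.8 Proof of Theorem 9

We use Section A.1 with $q'$ in place of $q$, and drop the primes.

**Proof of i).** Given $\omega$, draw the arrivals from their conditional law. Only observed coordinates arrive. Start at $\ell=0$, and at each arrival of $i$ project $\ell$ onto the hyperplane $\{a_i^\top\ell=x_i\}$. Let $\bar\ell$ be the mean of the final value, given $x$ and $\omega$. It is linear in the observed entries.

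Fix $x=R\ell^*+z$ with $R^\top z=0$. The difference $\ell-\ell^*$ follows the Kaczmarz recursion with $y_0=-\ell^*$ and $\beta=-1$. With $h=h(\Lambda)$,
$$\|x-R\bar\ell\|^2=\|z\|^2+\big\|\mathbb E[K\ell^*+h\mid\omega]\big\|^2.\tag{12}$$
By Jensen's inequality and Lemma 12 i), the last term has mean at most $\pi\|\ell^*\|^2+\sigma^2$. Averaging over $x$ gives the first bound.

For the second bound, let $h_\theta$ be the value of $h$ after all arrival times are shifted by $\theta$ modulo $\Lambda$. The shift preserves the joint law of the arrivals and the mask, so $\mathbb E[h_\theta\mid\omega]=\mathbb E[h\mid\omega]$.

Consider two shifts $\theta,\theta'$ at cyclic distance $t\le\Lambda/2$. Let $g_\theta$ and $g_{\theta'}$ be obtained by running the recursion from zero over only the last $t$ units of the respective shifted times. They depend on disjoint parts of the Poisson process and are therefore independent. By Lemma 12 i),
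$$\mathbb Eg_\theta=0,\qquad\mathbb E\|g_\theta\|^2\le\sigma^2,\qquad\mathbb E\|h_\theta\|^2\le\sigma^2,\qquad\mathbb E\|h_\theta-g_\theta\|^2\le e^{-t}\sigma^2,$$
and likewise for $\theta'$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,h_\theta^\top h_{\theta'}=\mathbb E(h_\theta-g_\theta)^\top h_{\theta'}+\mathbb E\,g_\theta^\top(h_{\theta'}-g_{\theta'})\le2e^{-t/2}\sigma^2 .$$
Consequently,
$$\mathbb E\big\|\mathbb E[h\mid\omega]\big\|^2\le\mathbb E\Big\|\frac1\Lambda\int_0^\Lambda h_\theta\,d\theta\Big\|^2\le\frac2\Lambda\int_0^{\Lambda/2}2e^{-t/2}\sigma^2\,dt\le\frac{8\sigma^2}\Lambda .$$
The last term of (12) thus has mean at most $2\pi\|\ell^*\|^2+16\sigma^2/\Lambda$. Averaging over $x$ gives the second bound. The statement about $R^*$ follows from (10).

**Proof of ii).** Take $R=[b_1,\dots,b_k]$ and $x=R\ell$ with $\ell\sim N(0,I_k)$. Block $B_j$ is entirely hidden with probability $\pi$. On that event, $\ell_j$ is independent of the observed entries, so every rule has expected squared error at least $1$ on that block. Summing over the blocks gives an error of at least $\pi k=\pi\operatorname{Tr}\Sigma$. ∎
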